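# Average Conductance and the Instability of Mixing in Convex Bodies

Claude

*Autonomous unpublished manuscript*

Kannan, Lovász and Montenegro bounded the mixing time of the ball walk by integrating its conductance over all set sizes. Their bound has the right order for the worst convex body of a given diameter. We ask whether it has the right order for *each* convex body, and settle the question for small steps. In dimension $n$ it is too large by a factor of at most $O(\ln n)$, and this factor is attained by an isotropic body.

The reason is that the mixing time itself is unstable. A linear map that changes distances by a fraction at most $\varepsilon$ can multiply it by a factor of order $1+\ln n/\ln(1/\varepsilon)$, and by no more. We also show that, in every convex body, the integral equals the mixing time under the worst volume-preserving stirring, up to absolute constants.

## 1. Introduction

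To draw a random point from a convex body $K\subset\mathbb R^n$, one usually runs a random walk until it has forgotten its starting point. The *ball walk* with step $\delta$ moves from $u$ to a uniform point of $K\cap B(u,\delta)$. (As in [11], only proper moves are counted.) We let the steps occur at the times of a Poisson process of rate 1. The mixing time $\mathcal T_\delta(K)$ is the first time at which the total variation distance from stationarity is at most $1/4$ for every starting point.

Let $\Psi(x)$ be the least ergodic flow out of a set of stationary measure $x$, and put

$$\mathcal A_\delta(K)=\int_{\pi_1}^{1/2}\frac{x}{\Psi(x)^2}\,dx .$$

Here $\pi_1$ is the infimum of the measures of sets that, from one of their points, are left in one step with probability at most $1/10$. We write $a\lesssim b$ if $a/b$ is bounded by an absolute constant, and $a\asymp b$ if also $b\lesssim a$. The following result of [11] builds on the average conductance method of [19].

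**Theorem 1.1 (Kannan, Lovász and Montenegro).** *The walk, stopped after a uniformly random number of steps, mixes in time $O(1+\mathcal A_\delta(K))$. If $K$ has diameter $D>100\delta$, then $\pi_1\ge\frac12(\delta/D)^{2n}$ and*

$$\Psi(x)\gtrsim\frac{x}{\sqrt n}\min\Big\{1,\frac\delta D\ln\frac1x\Big\}\qquad(0<x<1/2).$$

For small $\delta$ this gives $O(nD^2/\delta^2)$, which is the truth for a cylinder. Lee and Vempala [18] combined the method with a new isoperimetric inequality to determine the worst case among isotropic bodies. Both results concern the worst body in a class. We ask whether $\mathcal A_\delta(K)\asymp\mathcal T_\delta(K)$ holds body by body.

There is good reason to expect so. E. Milman [21, 22] showed that, under convexity, isoperimetry, concentration and the corresponding functional inequalities are equivalent with dimension-free constants. The known obstructions come from general Markov chains, where even the sharper spectral profile bound of [6] has a gap.

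**Theorem 1.2 (Kozma [14]).** *For finite reversible chains with least stationary probability $\pi_0$, the largest ratio of the spectral profile bound to the uniform mixing time has order $\ln\ln(1/\pi_0)$.*

The upper estimate was extended to continuous state spaces in [12]. Ding and Peres [4] showed that bounded changes of edge weights can change the order of a mixing time; stronger examples appear in [8, 9, 10]. Those examples are built from trees whose edges are perturbed selectively.

We show that both phenomena occur in convex bodies, where the perturbation can be a single linear map, and we find their exact size. The main results are Theorems 3.4 and 4.1: the largest effect of a linear distortion of size $\varepsilon$ on the mixing time is a factor of order

$$1+\frac{\ln n}{\ln(1/\varepsilon)} .$$

Consequently every bound that is stable under bounded distortion loses a factor of order $\ln n$ on some isotropic body. Average conductance never loses more.

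Section 2 collects facts about reflected Brownian motion, the small-step limit of the walk. Section 3 states the results valid for all bodies. Section 4 gives the extremal example and returns to the ball walk. The proofs are in Sections 5 and 6.

## 2. Diffusion in a convex body

Let $n\ge2$, let $\pi$ be the uniform distribution on $K$, and let $P_t$ be the semigroup of the Neumann Laplacian. Put

$$d(t)=\sup_u\|P_t(u,\cdot)-\pi\|_{TV},\qquad \mathcal T(K)=\min\{t:d(t)\le1/4\}.$$

Note that $\mathcal T(cK)=c^2\mathcal T(K)$.

Let $W$ be the quadratic Wasserstein distance, $H(\mu|\nu)$ the relative entropy, and $H(\mu)=H(\mu|\pi)$. Convexity has the following standard consequences:

$$W(\mu P_t,\nu P_t)\le W(\mu,\nu),\tag{2.1}$$

$$W(\mu,\mu P_t)^2\le t\,\big(H(\mu)-H(\mu P_t)\big),\tag{2.2}$$

$$H(\mu P_t|\nu P_t)\le W(\mu,\nu)^2/(4t),\tag{2.3}$$

$$W(\nu,P_t(u,\cdot))^2\le4t\,H(\nu|P_t(u,\cdot)),\tag{2.4}$$

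$$(P_tf(u))^2\le e^{|u-v|^2/(2t)}\,P_t(f^2)(v).\tag{2.5}$$

The first two hold because $P_t$ is the gradient flow of a displacement convex entropy [1]. For the others see [26, Chapter 3]; they pass from smooth to arbitrary convex bodies by the stability theorem of [1]. We also use the Davies–Gaffney estimate [3]:

$$\int_A P_t(u,B)\,d\pi(u)\le\sqrt{\pi(A)\pi(B)}\;e^{-\operatorname{dist}(A,B)^2/(4t)}.\tag{2.6}$$

For a positive definite matrix $M$, let $P^M_t$ be the semigroup on $K$ with Dirichlet form $\int\nabla f\cdot M\nabla f\,d\pi$. If $M=(T^\top T)^{-1}$, this is reflected Brownian motion in $TK$, pulled back to $K$. At the boundary the process $X_s$ is pushed in a direction $-M\omega$, where $\omega$ is an outer normal [25]. Hence, if $\nabla U\cdot M\omega\ge0$ for all outer normals at all boundary points, Itô's formula gives

$$\mathsf E\,U(t,X_t)\le U(0,X_0)+\mathsf E\int_0^t\big(\partial_sU+\operatorname{tr}(M\nabla^2U)\big)(s,X_s)\,ds.\tag{2.7}$$

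### 2.1. Isoperimetry and concentration

Let $I(x)$ be the infimum of $\operatorname{vol}_{n-1}(\partial S\cap\operatorname{int}K)/\operatorname{vol}K$ over sets with $\pi(S)=x$. Write $\phi(k)=e^kI(e^{-k})$. The average conductance integral becomes

$$\mathcal A(K)=\int_0^{1/2}\frac{x}{I(x)^2}\,dx=\int_{\ln2}^\infty\frac{dk}{\phi(k)^2}.$$

The function $I^{n/(n-1)}$ is concave and symmetric about $1/2$ [16, 21]. So $I$ is non-decreasing on $[0,1/2]$, and

$$\phi(k')\ge e^{(k'-k)/n}\phi(k)\qquad(k'\ge k).\tag{2.8}$$

Let $r(k)$ be the infimum of those $r$ for which $\pi(\operatorname{dist}(\cdot,A)>r)\le e^{-k}$ whenever $\pi(A)\ge1/2$. Milman's theorem [22, Theorem 1.1] gives

$$\phi(k)\gtrsim k/r(k)\qquad(k\ge2).\tag{2.9}$$

## 3. General mixing results

### 3.1. What the integral measures

A *stirring* interrupts the diffusion at finitely many fixed times, and at each of them applies a Markov kernel that preserves $\pi$. Let $\mathcal R(K)$ be the infimum of the times at which the distance from $\pi$ is at most $1/4$ for every start and every stirring. This is the continuous-time form of Ganapathy's robust mixing time [5].

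**Theorem 3.1.** *For every convex body, $\mathcal A(K)\asymp\mathcal R(K)$.*

### 3.2. The precision of average conductance

**Theorem 3.2.** *For every convex body in $\mathbb R^n$,*

$$\mathcal T(K)\lesssim\mathcal A(K)\lesssim\mathcal T(K)\ln n .$$

Conductance bounds control stronger distances than total variation. In a convex body this cannot account for any gap.

**Proposition 3.3.** *For some $t\lesssim\mathcal T(K)$, all densities $dP_t(u,\cdot)/d\pi$ lie between $3/4$ and $5/4$.*

### 3.3. Linear distortion

Call a linear map $T$ an *$\varepsilon$-distortion* if $(1-\varepsilon)|v|\le|Tv|\le|v|$ for all $v$.

**Theorem 3.4.** *If $0<\varepsilon\le1/2$ and $T$ is an $\varepsilon$-distortion, then for every convex body in $\mathbb R^n$,*

$$\mathcal T(TK)\lesssim\Big(1+\frac{\ln n}{\ln(1/\varepsilon)}\Big)\mathcal T(K).$$

## 4. Random walks in convex bodies

### 4.1. An unstable body

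A body is *isotropic* if $\pi$ has mean zero and identity covariance.

**Theorem 4.1.** *For all $n\ge2$ and $0<\varepsilon\le1/2$ there are an isotropic convex body $K\subset\mathbb R^n$ and an $\varepsilon$-distortion $T$ such that*

$$\mathcal T(TK)\gtrsim\Big(1+\frac{\ln n}{\ln(1/\varepsilon)}\Big)\mathcal T(K).$$

The body has $m$ special coordinates of geometrically increasing length. Each drifts to zero within unit time, and they do so simultaneously. After a slight shear, the descent of each coordinate drives the next shorter one to its far end, so the $m$ delays occur in succession.

Equal delays at widely separated scales are the idea of Kozma's example [14], and in [8, 9] a perturbation makes a walk on a graph suffer them in turn. The polygonal trajectory used here resembles the spiralling paths of obliquely reflected processes in an orthant [2].

**Corollary 4.2.** *Suppose that $\mathcal B(K)\ge\mathcal T(K)$ and $\mathcal B(TK)\le C\,\mathcal B(K)$ for all convex bodies in $\mathbb R^n$ and all $\frac12$-distortions. Then $\mathcal B(K)\gtrsim C^{-1}\mathcal T(K)\ln n$ for some isotropic $K$. In particular, the factor $\ln n$ in Theorem 3.2 is attained.*

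Indeed, $C\mathcal B(K)\ge\mathcal T(TK)$ for the pair in Theorem 4.1. A $\frac12$-distortion changes $I$ by a factor of at most 2, so the corollary applies to a constant multiple of $\mathcal A$.

### 4.2. Mixing of the ball walk

**Theorem 4.3.** *For every convex body $K$ there is $\delta_0(K)>0$ such that, for $\delta<\delta_0(K)$,*

$$\mathcal T_\delta(K)\asymp\frac n{\delta^2}\mathcal T(K),\qquad\mathcal A_\delta(K)\asymp\frac n{\delta^2}\mathcal A(K).$$

Thus Theorems 3.2, 3.4 and 4.1 hold for the ball walk with sufficiently small steps. This answers our question:

$$\sup_{K\subset\mathbb R^n}\ \limsup_{\delta\to0}\frac{\mathcal A_\delta(K)}{\mathcal T_\delta(K)}\asymp\ln n .$$

### 4.3. Rounding a convex body

Sampling algorithms bring a body only approximately into isotropic position. By Theorem 3.4, accuracy $n^{-c}$, with $0<c\le1$, preserves the small-step mixing time up to a factor $O(1/c)$. By Theorem 4.1, accuracy $n^{-o(1)}$ does not preserve it up to any constant. We have not estimated $\delta_0(K)$, so we make no claim about the step size $\delta\asymp n^{-1/2}$ used in those algorithms.

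## 5. Proofs I: Markov processes

### 5.1. Proof of Theorem 3.1

**Upper bound.** We use the argument of [6, 7], which is unaffected by stirring. Let $f$ be the density at a positive time, and let $v=\int f^2d\pi$. By Jensen's inequality, stirring does not increase $v$.

Suppose that $v\ge8$, and put $k=\ln(v/4)$. The function $g=(f-v/4)_+$ is supported on a set of measure at most $e^{-k}$. Since $g^2\ge f^2-vf/2$, we have $\int g^2d\pi\ge v/2$. Cheeger's inequality now gives

$$-v'=2\int|\nabla f|^2d\pi\ge\tfrac12\phi(k)^2\int g^2d\pi\ge\tfrac14\phi(k)^2v .$$

So $-k'\ge\phi(k)^2/4$, and $v\le8$ by time $4\mathcal A$.

Cheeger's inequality also shows that $v-1$ decays at exponential rate at least $\phi(\ln2)^2/2$. This rate is at least $1/(4\mathcal A)$, because $I(x)\le I(1/2)$. The total variation distance is at most $\frac12\sqrt{v-1}$, so $\mathcal R\lesssim\mathcal A$.

**Lower bound.** For $j\ge0$ put $k_j=10\cdot2^j$, $r_j=r(k_j)$ and $w_j=r_j-r_{j-1}$, where $r_{-1}=0$. Monotonicity of $I$ gives $\phi\gtrsim\phi(k_0)$ on $[\ln2,k_0]$. Thus (2.8) and (2.9) yield

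$$\mathcal A\lesssim\sum_j\frac{r_j^2}{k_j}\lesssim\sum_j\frac{w_j^2}{k_j}.\tag{5.1}$$

The second step is Young's convolution inequality, applied to $2^{-j/2}r_j=\sum_{i\le j}2^{-(j-i)/2}\,2^{-i/2}w_i$.

Discard the indices with $w_j=0$. For each remaining $j$ there is a set $A_j$ with $\pi(A_j)\ge1/2$ such that

$$S_j=\{\operatorname{dist}(\cdot,A_j)>r_j-w_j/3\}$$

has measure greater than $e^{-k_j}$. The larger set

$$B_j=\{\operatorname{dist}(\cdot,A_j)>r_{j-1}+w_j/3\}$$

has measure at most $1/2$, and at most $e^{-k_{j-1}}$ if $j\ge1$. Start uniformly in $S_j$ and diffuse for time $t_j=w_j^2/(36k_j)$. By (2.6), the process ends outside $B_j$ with probability at most $e^{-k_j/2}$.

If $i<j$, then $\pi(B_j)\le\pi(S_i)$. So some $\pi$-preserving kernel sends every point of $B_j$ to a uniform point of $S_i$: it sends all other points to the normalized remainder of $\pi$.

Begin uniformly in $S_J$, and pass through the indices in decreasing order, alternating diffusion with these kernels. At time $\sum_{j\le J}t_j$ the process lies in a set of measure at most $1/2$ with probability at least $1-\sum_je^{-k_j/2}>3/4$. The same is then true for some starting point. Letting $J\to\infty$ and using (5.1), we get $\mathcal R\gtrsim\mathcal A$. □

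### 5.2. Proof of Theorem 3.2

The next lemma is also used in the two following proofs. Part (a) follows Marton's transportation argument [20].

**Lemma 5.1.** *Let $t=\mathcal T(K)$.*

*(a) If $\pi(A)\ge1/2$, then $P_t\big(u,\{\operatorname{dist}(\cdot,A)>3\sqrt t+r\}\big)\le e^{-r^2/(4t)}$ for all $u\in K$ and $r\ge0$.*

*(b) We have $r(k)\le5\sqrt{tk}$ for $k\ge1$, and $D^2\lesssim nt$.*

*(c) We have $W(\mu P_t,\pi)\le4\sqrt t$ for every distribution $\mu$.*

**Proof.** (a) Let $\nu=P_t(u,\cdot)$, so that $\nu(A)\ge1/4$. Let $B$ be the set in question; we may assume $\nu(B)>0$. Apply (2.4) to $\nu$ conditioned on $A$ and to $\nu$ conditioned on $B$. The triangle inequality gives

$$3\sqrt t+r\le\sqrt{4t\ln4}+\sqrt{4t\ln(1/\nu(B))},$$

and $4\ln4<9$.

(b) Averaging (a) over $u$ with respect to $\pi$ gives the first claim. For the second, bisect $\pi$ by a hyperplane orthogonal to a diameter. One endpoint $q$ of the diameter is at distance at least $D/2$ from the opposite half $A$. The set $q+(K-q)/4$ has measure $4^{-n}>e^{-2n}$, and its distance from $A$ is at least $D/4$. Hence $D/4\le r(2n)$.

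(c) The minimum of the measures $P_t(u,\cdot)$ and $P_t(v,\cdot)$ has mass at least $1/2$. After normalization, its entropy relative to either of them is at most $\ln2$. By (2.4), the two measures are within distance $2\sqrt{4t\ln2}<4\sqrt t$. Average over $u\sim\mu$ and $v\sim\pi$, using the convexity of $W^2$. □

The first inequality of Theorem 3.2 follows from $\mathcal T\le\mathcal R$ and Theorem 3.1. For the second, (2.9) and Lemma 5.1(b) give $\phi(k)^2\gtrsim k/t$ for $k\ge2$. We use $\phi\gtrsim\phi(2)$ below $2$, and (2.8) above $n$, to get

$$\mathcal A\lesssim t+\int_2^n\frac tk\,dk+\frac tn\int_n^\infty e^{-2(k-n)/n}dk\lesssim t\ln n.\qquad\square$$

### 5.3. Proof of Proposition 3.3

Let $t=\mathcal T(K)$ and $\int f^2d\pi=1$. The set $A=\{P_{4t}(f^2)\le2\}$ has measure at least $1/2$, and (2.5) gives

$$|P_{4t}f|\le\sqrt2\exp\big(\operatorname{dist}(\cdot,A)^2/(16t)\big).$$

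By Lemma 5.1(a), $|P_{5t}f|\lesssim1$ everywhere. So $P_{5t}$ has norm $O(1)$ from $L^2$ to $L^\infty$, and by duality from $L^1$ to $L^2$.

Every eigenvalue of $P_t$ on mean-zero functions is at most $2d(t)\le1/2$. Hence the densities at time $(10+j)t$ are $1+O(2^{-j})$. □

### 5.4. Proof of Theorem 3.4

Let $t=\mathcal T(K)$ and $M=(1+\varepsilon)(T^\top T)^{-1}$. The scalar factor only changes the speed, so it suffices to bound the mixing time of $P^M$. The matrix $E=M-\mathrm{Id}$ is positive definite, and its norm is at most $(1+\varepsilon)(1-\varepsilon)^{-2}-1\le10\varepsilon$.

**Lemma 5.2.** *If $\mu$ has a square-integrable density, then*

$$W(\mu P^M_t,\mu P_t)^2\le10\,\varepsilon t\,H(\mu).$$

**Proof.** Let $s=t/k$, $\mu_0=\mu$ and $\mu_{i+1}=\mu_iP^E_sP_s$. Apply (2.2) in the convex body $E^{-1/2}K$ and map back to $K$. Since $P_s$ does not increase entropy, we obtain

$$W(\mu_i,\mu_iP^E_s)^2\le10\,\varepsilon s\,\big(H(\mu_i)-H(\mu_{i+1})\big).$$

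By (2.1),

$$W(\mu_{i+1},\mu P_{(i+1)s})\le W(\mu_i,\mu P_{is})+W(\mu_i,\mu_iP^E_s).$$

Summing over $i$ and using Cauchy–Schwarz gives $W(\mu_k,\mu P_t)^2\le10\varepsilon tH(\mu)$.

The Dirichlet form of $P^M$ is the sum of those of $P$ and $P^E$, and all three have the same domain. By the Trotter–Kato formula [13], the density of $\mu_k$ converges in $L^2$ to that of $\mu P^M_t$ as $k\to\infty$. □

Together with Lemma 5.1(c), this gives $W(\mu P^M_t,\pi)^2\le20\varepsilon tH(\mu)+32t$. Now apply (2.3) in the body $M^{-1/2}K$. The map $M^{-1/2}$ is a contraction, so for every $s>0$,

$$H(\mu P^M_{t+s})\le\frac ts\big(5\varepsilon H(\mu)+8\big).\tag{5.2}$$

Start from any point. At time $t$ the density is square-integrable by (2.5), and the entropy is at most $D^2/(4t)\lesssim n$ by (2.3) and Lemma 5.1(b). By (5.2), each further period of length $6t$ takes entropy $h$ to at most $\varepsilon h+2$. After $O(1+\ln n/\ln(1/\varepsilon))$ periods the entropy is at most 5.

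A last application of (5.2), with $s=200t$, brings it below $1/8$. Pinsker's inequality completes the proof. □

## 6. Proofs II: geometry

### 6.1. The construction

In proving Theorem 4.1 we may assume that $\ln n/\ln(1/\varepsilon)$ exceeds a large absolute constant, since otherwise the identity map will do. In particular $n$ is large. Below, $o(1)$ refers to $n\to\infty$, uniformly in $\varepsilon$. Put

$$\theta=\frac\varepsilon{10},\qquad\Lambda=n^{1/50},\qquad m=\Big\lfloor\frac{\ln\Lambda}{\ln(1/\theta)}\Big\rfloor,\qquad N=n-m,$$

$$\sigma=\Lambda^{-9},\qquad\rho=\sigma\sqrt{(N+2)/12},\qquad b_j=\Lambda^{10}\theta^{1-j}\quad(1\le j\le m).$$

Then $2\le m\le\ln\Lambda$ and $m-1\gtrsim\ln n/\ln(1/\varepsilon)$. With $b=(b_1,\dots,b_m)$, we have

$$|b|\le\sum_jb_j\le\Lambda^{11},\qquad|b|^4\le N,\qquad\rho^2\le\sigma^2N.\tag{6.1}$$

On the box $Q=\prod_j[0,b_j]$ define $V(x)=\sum_jb_j(x_j-\sigma)_+$ and $g=1-V/N$. Since $g$ is concave and positive,

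$$K=\{(x,y)\in Q\times\mathbb R^N:\ |y|\le\rho\,g(x)\}$$

is a convex body in $\mathbb R^n$. By (6.1), on $Q$ we have

$$0\le b\cdot x-V(x)\le\Lambda^2,\qquad(1-g)|b|^2\le1,\qquad\rho(1-g)\le\sigma.\tag{6.2}$$

### 6.2. Lemmas

**Lemma 6.1.** *The covariance matrix of $K$ is $\frac{\sigma^2}{12}\big(\mathrm{Id}+O(m/\Lambda)\big)$, with the error measured in operator norm. Moreover, $\mathsf E_\pi(|x|+\rho-|y|)=o(1)$.*

**Proof.** The density of $x$ is proportional to $g^N$, which equals 1 on $[0,\sigma]^m$ and is at most $e^{-V}$. The function $e^{-V}$ is a product, and $\sum_j1/(\sigma b_j)\le2/\Lambda$. So the integrals of $e^{-V}$ and $(x_i/\sigma)^2e^{-V}$ over the rest of the orthant are $O(\sigma^m/\Lambda)$. Hence each first and second moment of $x/\sigma$ is within $O(1/\Lambda)$ of its value for the unit cube.

Given $x$, the vector $y$ is uniform in a ball of radius $\rho g$. It has mean zero, covariance $(\sigma^2g^2/12)\,\mathrm{Id}$, and expected length $\rho gN/(N+1)$. Both claims now follow from (6.1) and (6.2). □

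Let $G$ be a symmetric $m\times m$ matrix with eigenvalues in $[1/2,2]$. A *descent path* for $G$ is a continuous, piecewise linear path $z(s)$ in $Q$ with $|\dot z|\le|b|$, such that the vector

$$p=G\dot z+b$$

has non-negative coordinates and satisfies $p\cdot z=0$. The diffusion follows such a path closely.

**Lemma 6.2.** *Let $z$ be a descent path for $G$. Let $(x(s),y(s))$ be the process $P^M$ with $M=G^{-1}\oplus\mathrm{Id}$, started at any point with $x(0)=z(0)$. Then*

$$\mathsf E|x(t)-z(t)|^2+\mathsf E\int_0^tp(s)\cdot x(s)\,ds\lesssim\Lambda^5(1+t).$$

**Proof.** Put $\gamma=2\Lambda^{-17}$ and $\kappa=C\Lambda^5$, where $C$ is a large absolute constant. We apply (2.7) to

$$U=\tfrac12(x-z)\cdot G(x-z)+\tfrac\gamma2\big(x-\tfrac b2\big)\cdot G\big(x-\tfrac b2\big)+\frac{|y|^2}{2N}\big(\kappa-b\cdot(x-z)\big).$$

The first term is at least $|x-z|^2/4$. The others are $O(\Lambda^5)$, since $\gamma|b|^2\le2\Lambda^5$ and $\sigma^2|b|^2\le\Lambda^4$. The definition of a descent path gives

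$$\partial_sU=b\cdot(x-z)-p\cdot x+O(\Lambda^4),$$

while

$$\operatorname{tr}(M\nabla^2U)=(1+\gamma)m+\kappa-b\cdot(x-z).$$

Their sum is $-p\cdot x+O(\Lambda^5)$. So it remains to check the boundary condition in (2.7). We have

$$G^{-1}\nabla_xU=(x-z)+\gamma\big(x-\tfrac b2\big)-\frac{|y|^2}{2N}G^{-1}b,$$

and the last term has length at most $\sigma^2|b|\le\Lambda^{-7}$. Each normal cone of $K$ is generated by vectors of two kinds.

The first kind is $(\omega,0)$, where $\omega$ is the outer unit normal of a facet of $Q$ containing $x$. Here $(x-z)\cdot\omega\ge0$ and $\gamma(x-b/2)\cdot\omega\ge\gamma b_1/2=\Lambda^{-7}$, so the condition holds.

The second kind is $(\rho\xi/N,\,y/|y|)$, where $|y|=\rho g(x)$ and $\xi$ is a subgradient of $V$ at $x$. Since $|\xi|\le|b|$, the inner product of this vector with $M\nabla U$ is

$$\frac\rho N\Big[\xi\cdot(x-z)+O(\Lambda^5)+g\kappa-g\,b\cdot(x-z)\Big],$$

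with an implied constant independent of $C$. By convexity and (6.2),

$$\xi\cdot(x-z)\ge V(x)-V(z)\ge b\cdot(x-z)-\Lambda^2\ge g\,b\cdot(x-z)-\Lambda^2-1 .$$

As $g\ge1/2$, the bracket is non-negative for large $C$. □

### 6.3. Proof of Theorem 4.1

**I. The body $K$ mixes by time 3.** By (2.3) and Pinsker's inequality,

$$\|P_1(u,\cdot)-P_1(v,\cdot)\|_{TV}\le|u-v|.\tag{6.3}$$

In particular, it is enough to consider starting points with $y\ne0$.

Take $G=\mathrm{Id}$. The formula $z_j(s)=(x_j(0)-sb_j)_+$ defines a descent path, with $z=0$ and $p=b$ for $s>1$. Since $b\cdot x\ge\Lambda^{10}|x|$ on $Q$, Lemma 6.2 gives

$$\int_1^2\mathsf E|x(s)|\,ds\lesssim\Lambda^{-5}.$$

Next put $\rho_0=\rho-\sigma$ and $F(y)=(\rho_0^2-|y|^2)_+^2$. By (6.2), $\nabla F$ vanishes wherever $y$ is pushed by the boundary. Also $\Delta F\le-4N(\rho_0^2-|y|^2)_+ +8\rho^2$. Itô's formula yields

$$4N\int_1^2\mathsf E(\rho_0^2-|y(s)|^2)_+\,ds\le\rho^4+8\rho^2 .$$

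Since $\rho\ge1$ and $\rho_0\ge\rho/2$, it follows that

$$\int_1^2\mathsf E(\rho-|y(s)|)\,ds\lesssim\sigma+\rho^3/N\le\sigma+\sigma^3\sqrt N\lesssim\Lambda^{-2}.$$

So there is $s\in[1,2]$ with $\mathsf E(|x(s)|+\rho-|y(s)|)=o(1)$.

The reflection acts only on $x$ and $|y|$. By the skew-product decomposition, given the path of $(x,|y|)$, the direction $y/|y|$ is a Brownian motion on $S^{N-1}$ run with clock $\int_0^s|y|^{-2}\ge\rho^{-2}$. The sphere has Ricci curvature $N-2$. Hence the direction can be coupled with a uniform one at expected distance at most

$$4e^{-(N-2)/\rho^2}\le4e^{-1/\sigma^2}=o(1/\rho).$$

Thus the position at time $s$ can be coupled, at expected distance $o(1)$, with a uniform point of $\{0\}\times\rho S^{N-1}$. By Lemma 6.1, so can a sample from $\pi$. Now (6.3) gives $d(3)=o(1)$, and so $\mathcal T(K)\le3$.

**II. A sheared copy needs time $m-1$.** Let $G$ be the tridiagonal matrix with

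$$G_{jj}=\frac{1+\theta^2}{1-\theta^2},\qquad G_{j,j\pm1}=\frac{2\theta}{1-\theta^2}.$$

Its eigenvalues, and the number 1, lie between $(1+\theta^2-4\theta)/(1-\theta^2)$ and $(1+\theta^2+4\theta)/(1-\theta^2)$. Since $\theta\le1/20$, the ratio of these bounds is at most $1+10\theta=1+\varepsilon$. So $T_0=G^{1/2}\oplus\mathrm{Id}$ has condition number at most $1+\varepsilon/2$.

Let $z$ run through the points

$$b_me_m,\quad b_{m-1}e_{m-1},\quad\dots,\quad b_1e_1,$$

spending unit time on each segment. On the segment where $\dot z=b_{j-1}e_{j-1}-b_je_j$, the relation $b_{j-1}=\theta b_j$ gives

$$p_j=\frac{2\theta^2-(1+\theta^2)}{1-\theta^2}\,b_j+b_j=0,\qquad p_{j-1}=\frac{(1+\theta^2)-2}{1-\theta^2}\,b_{j-1}+b_{j-1}=0 .$$

If $j<m$, then $p_{j+1}=b_{j+1}\big(1-\frac{2\theta^2}{1-\theta^2}\big)>0$. For all other $i$ we have $p_i\ge b_i$. Hence $z$ is a descent path.

Start the process at $(b_me_m,0)$. By Lemma 6.2,

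$$\mathsf E\,|x(m-1)-\Lambda^{10}e_1|^2\lesssim m\Lambda^5 .$$

At time $m-1$ the event $|x|\le1$ therefore has probability $o(1)$. By Lemma 6.1, its stationary probability is $1-o(1)$. Thus $\mathcal T(T_0K)>m-1$.

**III. Isotropic position.** By Lemma 6.1, there is a map $S=\mathrm{Id}+O(m/\Lambda)$ such that $SK$ has scalar covariance. Its condition number is at most $1+\Lambda^{-1/2}=1+n^{-1/100}$. Theorem 3.4, applied to $S/\|S\|$, gives $\mathcal T(SK)\lesssim1$.

Since $m\ge2$, we have $\Lambda^{-1/2}\le\theta$. So $T_0S^{-1}$ has condition number at most $(1+\varepsilon/2)(1+\varepsilon/10)\le1+\varepsilon$, and its norm is of order 1. Dividing by the norm, we obtain an $\varepsilon$-distortion $T$ with

$$\mathcal T(TSK)\gtrsim m-1\gtrsim(m-1)\,\mathcal T(SK).$$

A translation and a dilation make $SK$ isotropic without changing this ratio. □

### 6.4. Proof of Theorem 4.3

Fix $K$ and let $\delta\to0$. The stationary density of the walk relative to $\pi$ stays between two positive constants depending on $K$, and tends to 1 in the interior. Let $(X,Y)$ be a stationary step, and let $Z$ be uniform in the unit ball.

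We use two results of Ponce [23, 24] on bounded Lipschitz domains, for $q=1,2$. First,

$$\delta^{-q}\,\mathsf E|f(X)-f(Y)|^q\longrightarrow\mathsf E|Z_1|^q\int|\nabla f|^q\,d\pi,\tag{6.4}$$

both pointwise and in the sense of $\Gamma$-convergence in $L^q$. Second, a sequence that is bounded in $L^q$, and on which the left-hand sides are bounded, is precompact in $L^q$.

Put $x_0=\frac12(\delta/D)^{2n}$ and $\phi_\delta(x)=n^{-1/2}\min\{1,(\delta/D)\ln(1/x)\}$. Theorem 1.1 gives $\pi_1\ge x_0$ and $\Psi(x)\gtrsim x\phi_\delta(x)$. For fixed $r<1/2$,

$$\delta^2\int_{x_0}^r\frac{dx}{x\phi_\delta(x)^2}\lesssim\frac{nD^2}{\ln(1/r)}+o(1).\tag{6.5}$$

**The integral.** The case $q=1$ gives $\Psi(x)/\delta\to\frac12\mathsf E|Z_1|\,I(x)$ for each $x$. The lower limit follows from compactness and $\Gamma$-convergence. For the upper limit, take a fixed set of finite perimeter and $\pi$-measure $x$. Correct its stationary measure by adding or removing a ball of radius $o(1)$, which adds $o(\delta)$ to the flow.

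We have $\pi_1\to0$, as is seen from an interior ball of radius $\delta$. Use bounded convergence on $[r,1/2]$ and (6.5) below $r$, and then let $r\to0$. This shows that

$$\delta^2\mathcal A_\delta\longrightarrow\frac{4\mathcal A}{(\mathsf E|Z_1|)^2}\asymp n\mathcal A .$$

**The mixing time.** Let $h=\delta^2/(2n+4)$, and let $d_\delta$ be the worst-case total variation distance for the walk. By the case $q=2$, the Dirichlet forms of the walk, divided by $h$, converge compactly to $\int|\nabla f|^2d\pi$. By [15, Theorem 2.4], if initial densities converge weakly in $L^2$ to $f$, then for each $t>0$ the densities at time $t/h$ converge strongly to $P_tf$.

One step from any point gives a density at most $1/x_0$, because $\operatorname{vol}(K\cap B(u,\delta))\ge(\delta/D)^n\operatorname{vol}K$ for all $u\in K$. From there, the upper bound argument of Section 5.1 applies, with the Cheeger inequality for Markov kernels [17]. It shows that the squared $L^2$ norm falls to $4/r$ within a constant multiple of the integral in (6.5).

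Given $s>0$, choose $r$ sufficiently small. The law at time $s/h$ is then within $o(1)$, in total variation, of a density whose $L^2$ norm is bounded independently of $\delta$ and the start. Passing to weakly convergent subsequences gives

$$\limsup_{\delta\to0}d_\delta\big((s+t)/h\big)\le d(t).$$

Starting the walk from the distributions $P_s(u,\cdot)$ gives $\liminf d_\delta(t/h)\ge d(s+t)$. Since $d(2\mathcal T)\le2d(\mathcal T)^2\le1/8$, we conclude that $\mathcal T/2\le h\mathcal T_\delta\le3\mathcal T$ for all small $\delta$. □
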